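\documentclass[12pt]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs,parskip}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Learning curves and unlabeled objects]{Learning Curves and Unlabeled Objects: The Minimax Rate for Average Treatment Effects with Black-Box Fine-Tuning}
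\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A pipeline that fine-tunes a foundation model has a learning curve, but rarely a usable complexity bound.
We ask how accurately an average treatment effect can be estimated from the learning curves of an outcome pipeline and a propensity pipeline, with no function class.
The curves need hold only for the true nuisance functions and the true law of the covariates; the outcome curve must hold under both observed and coin-flip assignment.
For a binary treatment, bounded outcomes, overlap, and regularly decaying curves, we find the minimax error, up to constants, as a function of three resources: $n$ labeled observations, $N$ unlabeled objects, and $T$ runs of the pipelines.
If $N=O(n)$, or if $T$ is polynomial in $n$, the product rate of debiased machine learning (DML) is optimal.
When both resources are large, the product condition is no longer necessary.
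If either pipeline has root-mean-square error $O(k^{-a})$ at sample size $k$, for some $a>1/4$, then $n^2$ unlabeled objects and $e^n$ runs give root-$n$ Wald intervals, even if the other nuisance cannot be learned at all.
The estimator retrains the pipelines on labels that they simulate themselves, which converts a learning curve into a complexity bound.
\end{abstract}

\maketitle

\section{Introduction}

A hospital keeps an archive of chest radiographs.
For a random subset of the patients, researchers have read the charts and recorded who received a drug and who recovered.
Physicians looked at the image before prescribing, so the image is a confounder.
The researchers fine-tune a vision model twice, once to predict the prescription and once to predict recovery.
Perhaps only one of the two models improves quickly as labels are added.
The rest of the archive records neither treatment nor outcome.
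Can it help them estimate the effect of the drug?

Let $\theta^\star$ be the average treatment effect (ATE) that adjusts for the rich object $Z$, let $g^\star$ be the outcome regression, and let $\alpha^\star$ be the inverse-propensity weight.
The debiased score $\psi$ used by DML~\cite{dml} satisfies
\begin{equation}
\E[\psi(O;g,\alpha)]-\theta^\star=-\E[(g^\star-g)(\alpha^\star-\alpha)].
\label{eq:mixed}
\end{equation}
Aradillas Fern\'andez et al.~\cite{source} build a theory of DML with learned representations on this product structure.
They observe that a representation which retains \emph{either} nuisance loses nothing for the target.
Their intervals for $\theta^\star$ nevertheless rely on products of \emph{two} errors being $o(n^{-1/2})$.
Balancing methods can weaken such conditions when a nuisance lies near a known class of controlled complexity~\cite{hw,gycf,gu}.
As \cite{source} points out, no such control is available for a fine-tuned encoder.
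What is commonly reported for these models is a learning curve~\cite{kaplan}.

We take the learning curves as the only assumption on the nuisance functions beyond boundedness.
Suppose that, trained on $k$ observations, the faster pipeline has root-mean-square error at most $k^{-a}$ and the slower one at most $k^{-b}$, where $0\le b\le a<1/2$ and $a\notin\{0,1/4\}$.
For the outcome pipeline, we require this under coin-flip assignment as well as under the observed assignment.
The analyst has $n$ labeled observations and $N$ unlabeled objects, and may run the pipelines $T\ge2$ times on any training sets.
Under overlap and with bounded outcomes, we show that the minimax error is of order
\begin{equation}
n^{-1/2}+K^{-a}\,n^{-b},
\qquad
K\asymp\min\Bigl\{\,n+N,\ \ n+(\log T)^{\frac1{1-2a}},\ \ n^{\frac{1-2b}{1-2a}}\Bigr\}.
\label{eq:intro-rate}
\end{equation}
DML corresponds to $K=n$.
In~\eqref{eq:intro-rate} the faster pipeline enters as if it had been trained on $K$ labeled observations, although only $n$ exist.

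The result settles three questions in this model.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item \emph{Is the product condition $a+b>1/2$ necessary for root-$n$ inference?}
No. With enough unlabeled objects and runs, $a>1/4$ suffices, and the analyst need not know which pipeline is the faster one (Theorem~\ref{thm:inference}).
The threshold $1/4$ cannot be lowered.
\item \emph{Can a moderate amount of refitting improve on DML?}
Not in the worst case. With polynomially many runs, no procedure improves on the product rate, however many unlabeled objects it has. The same is true with unlimited runs if $N=O(n)$ (Theorem~\ref{thm:minimax}).
\item \emph{What replaces the missing complexity bound?}
The area under the learning curve. Retraining a pipeline on its own simulated labels produces a tree of fitted functions. One branch is as accurate as if the labels were real, and that area bounds the number of bits needed to name it (Section~\ref{sec:construction}).
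\end{enumerate}
Our estimator needs superpolynomially many runs to beat DML, and by~(ii) so does every other black-box procedure.
It identifies a statistical limit, and we do not offer it as a practical method.
Section~\ref{sec:setup} sets out the model, Section~\ref{sec:results} states the results for general curves, and all proofs are in the appendices.

\subsection*{Related work}
Balakrishnan, Kennedy, and Wasserman~\cite{bkw} introduced the structure-agnostic model, in which the analyst is handed fitted nuisance functions with known error bounds.
Jin and Syrgkanis~\cite{js} proved that the product rate is optimal for the ATE in that model; see also~\cite{bonvini}.
We hand the analyst the pipelines that produced the fits, with their error bounds at every sample size.
Theorem~\ref{thm:minimax} shows exactly when this changes the rate.

The closest improvements on the product rate are those of Gu, Yin, Cai, and Fan~\cite{gycf} and Gu~\cite{gu}, with a matching two-learner lower bound for the partially linear model by Hu and Simchi-Levi~\cite{hu}.
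Like the earlier work of Hirshberg and Wager~\cite{hw}, these methods balance over a supplied function class, and their bounds depend on its Rademacher complexity.
Our balancing step plays the role of their adversarial moment conditions.
The difference is that we are given no class, and no guarantee about what a pipeline does when its labels come from any function other than the truth.
Another route to inference from one good nuisance assumes that certain regressions on the fitted values are smooth or well estimated~\cite{benkeser,bonvini}.
Semi-supervised estimators such as those of~\cite{cd} gain robustness from unlabeled records that include the treatment; ours do not include it.

Several ingredients come from other fields.
Hopkins, Kane, Lovett, and Mahajan~\cite{hopkins} build covers by running a learner on all labelings of an unlabeled sample that are consistent with a class.
Reading the area under a learning curve as a code length is the prequential idea~\cite{dawid}.
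Lemma~\ref{lem:path} is a rejection-sampling code in the spirit of~\cite{harsha}, and it is close to requential coding~\cite{qiu}, which compresses a model through self-generated training data.
In our use of this idea, the branch to be encoded depends on the unknown truth and is never identified.
The balancing step is defensive forecasting~\cite{vts,vovk}, used to obtain multiaccuracy~\cite{hkrr,kim}; see~\cite{nr} for related second-order guarantees.
We combine it with chaining and truncation as in~\cite{ossiander}.
The lower bounds use mixtures of sign perturbations, as do~\cite{robins,js,hu}.

\subsection*{Notation}
For functions of $O\sim P$ we write $Ph=\int h\,dP$, $\ip{h}{h'}=P(hh')$, and $\norm{h}^2=\ip hh$.
These integrals hold any fitted function fixed.
The symbol $[x]_\tau$ denotes $x$ clipped to $[-\tau,\tau]$.
The constant $C$ may change between appearances and depends only on the constants $\eta$ and $\kappa$ introduced below.

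\section{Setup and learning curves}
\label{sec:setup}
An instance of our problem consists of a law $P$ together with two pipelines.

\subsection{The target}
Let $O=(Y,D,Z)$, where $Y\in[0,1]$, $D\in\{0,1\}$, and $Z$ takes values in an infinite standard Borel space.
Put $W:=(D,Z)$, $e^\star(Z):=\Pp(D=1\mid Z)$, and $g^\star(W):=\E[Y\mid W]$.
Throughout, $e^\star$ and $g^\star$ take values in $[\eta,1-\eta]$ for a known $\eta\in(0,1/4]$.
For $e^\star$ this is overlap; for $g^\star$ it can be arranged by rescaling any bounded outcome.
Define
\[
m(O,h):=h(1,Z)-h(0,Z),
\qquad
\theta^\star:=Pm(O,g^\star),
\qquad
\alpha[e](d,z):=\frac d{e(z)}-\frac{1-d}{1-e(z)}.
\]
Under unconfoundedness given $Z$, $\theta^\star$ is the ATE.
The representer $\alpha^\star:=\alpha[e^\star]$ satisfies $Pm(O,h)=\ip h{\alpha^\star}$, and the score in~\eqref{eq:mixed} is
\[
\psi(O;g,\alpha):=m(O,g)+\alpha(W)\{Y-g(W)\}.
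\]

\subsection{Pipelines}
A \emph{pipeline} maps a finite training set with binary labels, and a random seed, measurably to a function with values in $[\eta,1-\eta]$.
It includes every tuning step: the choice of encoder, prompt search, fine-tuning, and the fitting of heads.
The propensity pipeline $A_e$ takes rows $(z,d)$ and returns a function of $z$.
The outcome pipeline $A_g$ takes rows $(w,y)$ and returns a function of $w$.
When we train on an outcome that is not binary, we replace $Y$ by a Bernoulli$(Y)$ draw.

\begin{definition}[Learning curves]
\label{def:curves}
Let $R_e(k):=\E\norm{A_e(\mathcal D)-e^\star}^2$, where $\mathcal D$ holds $k$ i.i.d.\ copies of $(Z,D)$.
For the outcome, let $\mathcal D$ hold $k$ i.i.d.\ rows with $Z\sim P_Z$ and Bernoulli$(g^\star(W))$ labels.
Let $R_g(k)$ be the larger value of $\E\norm{A_g(\mathcal D)-g^\star}^2$ under two designs: $D$ is drawn with probability $e^\star(Z)$, or $D$ is a fair coin.
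\end{definition}

The curves are properties of a pipeline at one pair $(e^\star,g^\star)$ and one law of the objects.
A pretrained model may do well on this task and behave arbitrarily on all others.
Remark~\ref{rem:coin} explains the role of the coin-flip design.

\subsection{Procedures and risk}
A \emph{procedure} observes $n$ i.i.d.\ copies of $O$ and an independent sample of $N\ge0$ copies of $Z$.
It may run the pipelines at most $T\ge2$ times in total.
It chooses each training set adaptively, with any size, objects, and labels, and receives the whole fitted function.
It has no other access to the pipelines, and its other computation is unrestricted.
We allow $N=\infty$ and $T=\infty$.

Given a fast curve $r$ and a slow curve $s$, let $\cM_g$ be the set of instances with $R_g\le r$ and $R_e\le s$.
Let $\cM_e$ be the set with $R_e\le r$ and $R_g\le s$.
As in~\cite{js}, we measure risk by a quantile:
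\[
\Risk(\cM;n,N,T):=\inf\Bigl\{t:\ \text{some procedure has }\sup_{\cM}\Pp\bigl(|\hat\theta-\theta^\star|>t\bigr)\le\tfrac1{10}\Bigr\}.
\]

\begin{assumption}[Regular curves]
\label{ass:curves}
The functions $r,s:[1,\infty)\to(0,1]$ satisfy $r\le s$.
For some $\kappa\in(0,1/2]$, the functions $k^\kappa r(k)$ and $s(k)$ are nonincreasing, and $k^{1-\kappa}r(k)$ and $k^{1-\kappa}s(k)$ are nondecreasing.
\end{assumption}

The assumption covers the power laws of the introduction.
It allows $s\equiv1$, which places no restriction on the second pipeline.

\section{Main results}
\label{sec:results}
The three resources affect the risk through a single effective sample size.

\subsection{The minimax rate}
Let $K=K(n,N,T)$ be the largest real $k\ge n$ such that
\begin{equation}
k\le n+N,
\qquad
k\,r(k)\le n\,r(n)+\log T,
\qquad
k\,r(k)\le n\,s(n).
\label{eq:K}
\end{equation}
It exists because $kr(k)$ is continuous, strictly increasing, and unbounded.
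Set
\begin{equation}
\rho:=\frac1{\sqrt n}+\frac1{\sqrt n}\int_n^K\frac{r(k)}{\sqrt k}\,dk+\sqrt{r(K)\,s(n)}.
\label{eq:rho}
\end{equation}

\begin{theorem}[Minimax rate]
\label{thm:minimax}
Suppose Assumption~\ref{ass:curves} holds.
There are $C=C(\eta,\kappa)$ and $n_\ast=n_\ast(\eta,\kappa,r)$ such that, for all $n\ge n_\ast$, $0\le N\le\infty$, $2\le T\le\infty$, and $\cM\in\{\cM_g,\ \cM_e,\ \cM_g\cup\cM_e\}$,
\[
C^{-1}\rho\ \le\ \Risk(\cM;n,N,T)\ \le\ C\rho.
\]
For finite $N$ and $T$, the upper bound is attained by the estimator of Section~\ref{sec:construction} with $n_0=\lfloor n/3\rfloor$, which uses neither $r$ nor $s$.
\end{theorem}

To read~\eqref{eq:K}, think of $kr(k)$ as the information that the faster pipeline extracts from $k$ labels.
The first constraint asks for enough objects to simulate a training set of size $k$.
The second asks for enough runs to guess the information that the real labels did not supply.
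The third marks the size beyond which $n$ labeled observations can no longer exploit the guesses.

If $N=O(n)$ or $\log T=O(nr(n))$, then $K\asymp n$ and $\rho\asymp n^{-1/2}+\sqrt{r(n)s(n)}$, the rate of DML.
This includes every $T$ that is polynomial in $n$.
The dependence on $T$ is a statement about black-box access: its proof uses pipelines that vary with the instance.
The lower bound for $T=\infty$ holds even when the code of the pipelines is public.

\begin{corollary}[Power laws]
\label{cor:power}
Let $r(k)=k^{-2a}$ and $s(k)=k^{-2b}$, with $0\le b\le a<1/2$ and $a>0$.
If $a\ne1/4$, the minimax risk has the order~\eqref{eq:intro-rate}.
If $a=1/4$, one adds $n^{-1/2}\log(K/n)$.
In particular, suppose $a+b<1/2$, so that the product rate is slower than $n^{-1/2}$.
Then the risk is $O(n^{-1/2})$ if and only if
\[
a>\tfrac14,
\qquad
N\gtrsim n^{\frac{1-2b}{2a}},
\qquad
\log T\gtrsim n^{\frac{(1-2a)(1-2b)}{2a}}.
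\]
\end{corollary}

\begin{table}[ht]
\centering
\caption{The gain over DML and its price}
\label{tab:rates}
\small
\begin{tabular}{@{}cccccc@{}}
\toprule
$a$ & $b$ & Product rate & Best rate & $N$ needed & $\log T$ needed\\
\midrule
$2/5$ & $0$ & $n^{-2/5}$ & $n^{-1/2}$ & $n^{5/4}$ & $n^{1/4}$\\
$1/3$ & $0$ & $n^{-1/3}$ & $n^{-1/2}$ & $n^{3/2}$ & $n^{1/2}$\\
$1/3$ & $1/10$ & $n^{-13/30}$ & $n^{-1/2}$ & $n^{6/5}$ & $n^{2/5}$\\
$1/5$ & $0$ & $n^{-1/5}$ & $n^{-1/3}$ & $n^{5/3}$ & $n$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} gives examples.
Its last two columns are necessary and sufficient, in order of magnitude, for the best rate.

\subsection{Inference from one learning curve}
The estimator $\hat\theta$ of Section~\ref{sec:construction} uses $2n_0$ labeled observations for tuning.
It averages a frozen score over the other $n_1:=n-2n_0$, and $\hat\sigma^2$ is the sample variance of that score.

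\begin{theorem}[Root-$n$ inference without a product condition]
\label{thm:inference}
Let $N\ge n^2$ and $T\ge e^n$ be finite, and let $\E\Var(Y\mid W)$ be bounded away from zero; the instance may change with $n$.
Suppose that $R_g\le r$ or $R_e\le r$ for a nonincreasing function $r$, that $n_0\le n/3$, and that
\begin{equation}
\frac{\sqrt n}{n_0}+\sqrt{\frac n{n_0}}\int_{n_0/2}^{n^2}\frac{r(k)}{\sqrt k}\,dk\to0.
\label{eq:one-rate}
\end{equation}
Then $\sqrt{n_1}(\hat\theta-\theta^\star)/\hat\sigma\Rightarrow N(0,1)$.
If in addition $n_0=o(n)$ and $R_g(n_0)+R_e(n_0)\to0$, then
\[
\sqrt n(\hat\theta-\theta^\star)=\frac1{\sqrt n}\sum_{i=1}^n\{\psi(O_i;g^\star,\alpha^\star)-\theta^\star\}+o_\Pp(1),
\]
so $\hat\theta$ has the efficient influence function of the nonparametric model.
\end{theorem}

Condition~\eqref{eq:one-rate} holds with $n_0=\lfloor n/\log n\rfloor$ whenever $r(k)=O(k^{-2a})$ for some $a>1/4$.
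Coverage then requires nothing of the second pipeline, and efficiency requires only that it be consistent.

\begin{remark}[The coin-flip design]
\label{rem:coin}
Suppose $R_g$ were defined under the observed assignment alone.
The results for a fast propensity pipeline would be unchanged.
The risk over $\cM_g$, however, would be of order $n^{-1/2}+\sqrt{r(n)s(n)}$ for all $N$ and $T$ (Appendix~\ref{app:coin}).
The reason is that an outcome pipeline could owe its accuracy to what it reads from the treatments.
The coin-flip design rules this out.
\end{remark}

\begin{remark}[Frozen embeddings]
Theorem~\ref{thm:inference} applies with a fixed embedding $X_\phi$ in the role of $Z$.
It then gives an interval for the representation-based target $\theta_\phi$ of~\cite{source} when only one of the two heads can be learned.
\end{remark}

\section{The estimator}
\label{sec:construction}
We first build a large menu of fitted functions from simulated labels, and then use real labels to balance against the whole menu.
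Split the labeled sample into a pilot sample $\cS_0$ and a balancing sample $\cS_1$, each of size $n_0$, and an inference sample $\cS_2$ of size $n_1$.
In this section $N$ and $T$ are finite.

\subsection{A tree of self-trained fits}
Let $k_j:=2^jn_0$, and let $J\ge0$ be the largest integer with $\sum_{j=1}^Jk_j\le N$.
Form disjoint blocks $\cU_1,\dots,\cU_J$ of unlabeled objects, of sizes $k_1,\dots,k_J$.
For use by the outcome pipeline, attach one fair coin $D$ to each object, once and for all.

\begin{definition}[Self-training tree]
\label{def:tree}
Fix a pipeline. Nodes are sequences $\nu=(i_1,\dots,i_j)$ of positive integers with $0\le j\le J$.
The root carries the fit $f_\emptyset$ trained on $\cS_0$.
Let $\nu$ have depth $j\ge1$ and parent $\nu^-$.
Give each row $x$ of $\cU_j$ a fresh Bernoulli$(f_{\nu^-}(x))$ label, and run the pipeline with a fresh seed.
The result is $f_\nu$, and its weight is
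\[
\pi_\nu:=\prod_{l=1}^j\frac1{2i_l(i_l+1)}.
\]
We \emph{compute} only the root and the nodes with $\pi_\nu\ge4/T$.
\end{definition}

The weights at depth $j$ sum to $2^{-j}$, and the ancestors of a computed node are computed.
The two trees therefore cost at most $2+2\lfloor T/4\rfloor\le T$ runs.
For $f\in\{g,e\}$, define
\[
H_f(j):=\sum_{l=0}^{j-1}\{1+k_lR_f(k_l)\},
\]
which is, apart from the term $j$, a dyadic version of the area under the learning curve between $n_0$ and $k_j$.

\begin{lemma}[A learning curve is a complexity bound]
\label{lem:path}
For $f\in\{g,e\}$, the full tree contains a random path $\emptyset=\nu_0,\nu_1,\dots,\nu_J$, independent of $(\cS_1,\cS_2)$, such that for every $j$,
\[
\E\norm{f_{\nu_j}-f^\star}^2\le2R_f(k_j),
\qquad
\E\log(1/\pi_{\nu_j})\le CH_f(j).
\]
\end{lemma}

The path depends on $P$, and $n$ labels are in general too few to find it.
The next step does not try to.

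\subsection{Balancing along every branch}
\label{sec:balance}
Write $g_\nu$ for the fits in the outcome tree and $\alpha_\nu:=\alpha[e_\nu]$ for the weights from the propensity tree.
For $w=(d,z)$, the pair $(g^\star(w),\alpha^\star(w))$ lies in the rectangle
\[
\mathcal B_w:=\{x\in\R^2:\ 0\le x_1\le1,\ \ 1\le(2d-1)x_2\le1/\eta\}.
\]
A \emph{test} is a map $\varphi(w,x)\in\R^2$, defined for $x\in\mathcal B_w$.
Its first coordinate will be correlated with the outcome residual, and its second with the representer residual.
Let $\tau:=\eta/4$ and $\beta:=\eta^2/12$.
We use the following tests, with prior weights $p_\varphi$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item Eight \emph{local tests}, each of weight $1/16$. One coordinate is zero, and the other is $\pm\beta\{x_1-g_\emptyset(w)\}$ or $\pm\beta\{x_2-\alpha_\emptyset(w)\}$.
\item For each computed node $\nu$ of depth $j\ge1$ in the outcome tree, the two tests $\bigl(0,\ \pm[2^{j/2}(g_\nu-g_{\nu^-})(w)]_\tau\bigr)$, each of weight $\pi_\nu/8$.
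\item For each such node in the propensity tree, the two tests $\bigl(\pm[2^{j/2}(\alpha_\nu-\alpha_{\nu^-})(w)]_\tau,\ 0\bigr)$, each of weight $\pi_\nu/8$.
\end{enumerate}
There are finitely many tests, and their weights sum to at most one.
Each has at most one nonzero coordinate, which is bounded by $\tau$.

\begin{definition}[Tree-balanced estimator]
\label{def:estimator}
Index $\cS_1$ by $t=1,\dots,n_0$, and set $L_0(\varphi):=1$.
In round $t$, form
\[
F_t(w,x):=\sum_\varphi p_\varphi L_{t-1}(\varphi)\,\varphi(w,x),
\]
and for each $w$ choose $x_t(w)=(g_t(w),\alpha_t(w))\in\mathcal B_w$ such that
\begin{equation}
F_t(w,x_t(w))\cdot\{x-x_t(w)\}\le0\qquad\text{for all }x\in\mathcal B_w.
\label{eq:vi}
\end{equation}
For each test, write $(h_{t1},h_{t2})(w):=\varphi(w,x_t(w))$ and update $L_t(\varphi):=L_{t-1}(\varphi)\{1+\xi_t(\varphi)\}$, where
\[
\xi_t(\varphi):=h_{t1}(W_t)\{Y_t-g_t(W_t)\}+m(O_t,h_{t2})-\alpha_t(W_t)h_{t2}(W_t).
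\]
After the last round, freeze the score $\bar\psi(O):=n_0^{-1}\sum_t\psi(O;g_t,\alpha_t)$.
Let $\hat\theta$ and $\hat\sigma^2$ be its mean and variance on $\cS_2$.
\end{definition}

The solutions of~\eqref{eq:vi} are the fixed points of the map that sends $x$ to the projection of $x+F_t(w,x)$ on $\mathcal B_w$.
They form a nonempty compact set by Brouwer's theorem, and we take its lexicographic minimum.
Since $F_t(w,\cdot)$ is affine, this choice is a semialgebraic function of its coefficients, and hence measurable.

\subsection{The bias}
The following bound makes no assumption on the learning curves.

\begin{theorem}[Bias in terms of the actual learning curves]
\label{thm:bias}
Let $(f,f')$ be $(g,e)$ or $(e,g)$, and let $0\le I\le J$.
There is an event $\cE$ with $\Pp(\cE^c)\le CH_f(I)/\log T$ such that
\begin{equation}
\E\bigl[|P\bar\psi-\theta^\star|\,\1_\cE\bigr]
\le C\Bigl\{\frac1{n_0}+\sum_{j=0}^I2^{j/2}R_f(k_j)+\sqrt{R_f(k_I)\,R_{f'}(n_0)}\Bigr\}.
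\label{eq:bias}
\end{equation}
Here $C$ depends only on $\eta$.
\end{theorem}

One estimator satisfies all of these bounds, so it adapts to the depth $I$ and to the better pipeline.

The bound also quantifies the tension between richness and learnability discussed in~\cite{source}.
Regard the values of all computed fits of depth at most $I$ as one representation of $Z$.
On $\cE$, it contains the fit $f_{\nu_I}$ and the pilot fit of the other nuisance.
By the omitted variable bias bound~\cite{ccnss,source}, its approximation bias is then controlled by the last term of~\eqref{eq:bias}.
The sum in~\eqref{eq:bias} is the cost of adjusting for that representation with $n_0$ labels.
It plays the part of an entropy integral, with the learning curve in place of the entropy.

\section{Conclusion}
In the model studied here, the product rate is optimal for two separate reasons: a shortage of unlabeled objects and a shortage of training runs.
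Either shortage alone is enough to force it.
When both are removed, one nuisance that can be learned at a polynomial rate faster than $n^{-1/4}$ suffices for root-$n$ inference on the ATE, with no complexity bound on the pipeline.
A worst-case improvement that uses polynomially many runs must draw on something beyond the learning curves, such as a function class or the internals of the model.

\appendix

\section{The self-training tree}
\label{app:tree}

For the analysis we realize every node of the tree, whether or not it is computed.

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The root satisfies both bounds, with $\pi_\emptyset=1$.
Suppose $\nu_{j-1}$ has been defined as a function of $\cS_0$, the blocks $\cU_1,\dots,\cU_{j-1}$, and the nodes of depth below $j$.
Condition on these and on $\cU_j$, including its coins.

\emph{Step 1: real labels give a good fit.}
Let $Q^\star$ be the joint law of the seed and of independent Bernoulli$(f^\star(x))$ labels on $\cU_j$.
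Let $Q$ be the same law with $f_{\nu_{j-1}}$ in place of $f^\star$.
Let $\ell(\cU_j)$ be the $Q^\star$-expectation of the squared error $\norm{A_f(\cdot)-f^\star}^2$.
By Definition~\ref{def:curves}, $\E\,\ell(\cU_j)\le R_f(k_j)$.
Let $G$ be the set of labels and seeds for which the squared error is at most $2\ell(\cU_j)$.
Markov's inequality gives $Q^\star(G)\ge1/2$.

\emph{Step 2: simulated labels sometimes do too.}
The data-processing inequality for the partition $\{G,G^c\}$ gives $\KL(Q^\star\Vert Q)\ge Q^\star(G)\log\{1/Q(G)\}-\log2$.
Bounding each Bernoulli divergence by the chi-square divergence,
\[
\log\frac1{Q(G)}\le2\log2+\frac2{\eta(1-\eta)}\sum_{x\in\cU_j}\{f^\star(x)-f_{\nu_{j-1}}(x)\}^2 .
\]

\emph{Step 3: take the first good child.}
The children of $\nu_{j-1}$ are generated by i.i.d.\ draws from $Q$.
Let $i_j$ index the first draw in $G$, and let $\nu_j$ be that child.
Then $\E\norm{f_{\nu_j}-f^\star}^2\le2R_f(k_j)$.
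Conditionally, $i_j$ is geometric with mean $1/Q(G)$, so the conditional mean of $\log i_j$ is at most $\log\{1/Q(G)\}$ by Jensen's inequality.
The rows of $\cU_j$ are independent of $f_{\nu_{j-1}}$.
Their law has density at most $1/(2\eta)$ with respect to that of $W$.
Hence
\[
\E\log i_j\le2\log2+Ck_j\,\E\norm{f_{\nu_{j-1}}-f^\star}^2\le C\{1+k_{j-1}R_f(k_{j-1})\}.
\]
Since $\log\{2i(i+1)\}\le\log4+2\log i$, summing along the path completes the proof.
\end{proof}

\section{Balancing and the bias bound}
\label{app:balance}

Let $\cG$ be the $\sigma$-field generated by $\cS_0$, the unlabeled blocks, and all the randomness in both full trees.
It is independent of $(\cS_1,\cS_2)$.
For sequences of functions indexed by the rounds, write
\[
\ip h{h'}_\circ:=\frac1{n_0}\sum_{t=1}^{n_0}\ip{h_t}{h'_t},
\qquad
\norm h_\circ^2:=\ip hh_\circ.
\]
A single function is treated as a constant sequence.
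Put $\Delta^g_t:=g^\star-g_t$ and $\Delta^\alpha_t:=\alpha^\star-\alpha_t$; both are bounded by $1/\eta$.
By~\eqref{eq:mixed},
\begin{equation}
P\bar\psi-\theta^\star=-\ip{\Delta^g}{\Delta^\alpha}_\circ.
\label{eq:avg-bias}
\end{equation}

\begin{lemma}[Every test is passed]
\label{lem:tests}
For each test $\varphi$, with sequences $h_1,h_2$ as in Definition~\ref{def:estimator}, there is a random variable $\zeta_\varphi\ge0$ with $\E[\zeta_\varphi\mid\cG]\le2+\log(1/p_\varphi)$ such that
\[
\ip{h_1}{\Delta^g}_\circ+\ip{h_2}{\Delta^\alpha}_\circ
\le\frac6{\eta^2}\bigl(\norm{h_1}_\circ^2+\norm{h_2}_\circ^2\bigr)+\frac{\zeta_\varphi}{n_0}.
\]
\end{lemma}

\begin{proof}
Let $\E_t$ denote expectation given $\cG$ and the rounds before $t$.
Only one of $h_{t1},h_{t2}$ is nonzero, so $|\xi_t|\le\tau(2+1/\eta)\le1/2$.
The Riesz property and the bound $Pm(O,h)^2\le(2/\eta)\norm h^2$ give
\[
\E_t\xi_t=\mu_t:=\ip{h_{t1}}{\Delta^g_t}+\ip{h_{t2}}{\Delta^\alpha_t},
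\qquad
\E_t\xi_t^2\le v_t:=\frac3{\eta^2}\bigl(\norm{h_{t1}}^2+\norm{h_{t2}}^2\bigr).
\]
Let $\bar L_t:=\sum_\varphi p_\varphi L_t(\varphi)$.
By linearity, and by~\eqref{eq:vi} with $x=(g^\star(w),\alpha^\star(w))$,
\[
\E_t\bar L_t-\bar L_{t-1}
=P\bigl[F_t(W,x_t(W))\cdot\bigl(\Delta^g_t(W),\Delta^\alpha_t(W)\bigr)\bigr]\le0.
\]
Thus $\E[\bar L_{n_0}\mid\cG]\le1$.

For $\xi\ge-1/2$ we have $(1+\xi)^{-1}\le1-\xi+2\xi^2$, so $\E_t(1+\xi_t)^{-1}\le\exp(-\mu_t+2v_t)$.
Therefore
\[
\Xi:=\exp\Bigl\{\sum_t(\mu_t-2v_t)\Bigr\}\Big/L_{n_0}(\varphi)
\qquad\text{satisfies}\qquad
\E[\Xi\mid\cG]\le1.
\]
Finally, $L_{n_0}(\varphi)\le\bar L_{n_0}/p_\varphi$ and $\log x\le x$ give
\[
\sum_t(\mu_t-2v_t)=\log\Xi+\log L_{n_0}(\varphi)\le\Xi+\bar L_{n_0}+\log(1/p_\varphi)=:\zeta_\varphi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Take $(f,f')=(g,e)$; the other case is treated at the end.

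\emph{Step 1: balancing preserves the accuracy of the pilots.}
Put $u^g_t:=g_t-g_\emptyset$ and $u^\alpha_t:=\alpha_t-\alpha_\emptyset$.
Apply Lemma~\ref{lem:tests} to the local tests and divide by $\beta$.
Since $6\beta/\eta^2=1/2$, there is $\zeta\ge0$ with $\E\zeta\le C$ such that
\begin{equation}
|\ip u\Delta_\circ|\le\tfrac12\norm u_\circ^2+\zeta/n_0
\qquad\text{for }u\in\{u^g,u^\alpha\},\ \Delta\in\{\Delta^g,\Delta^\alpha\}.
\label{eq:local}
\end{equation}
Because $u^g=(g^\star-g_\emptyset)-\Delta^g$,
\[
\norm{u^g}_\circ^2=\ip{u^g}{g^\star-g_\emptyset}_\circ-\ip{u^g}{\Delta^g}_\circ
\le\tfrac34\norm{u^g}_\circ^2+\norm{g^\star-g_\emptyset}^2+\zeta/n_0.
\]
The same argument applies to $u^\alpha$, and $|\alpha[e]-\alpha[e']|\le\eta^{-2}|e-e'|$. Hence
\begin{equation}
\begin{aligned}
\E\norm{u^g}_\circ^2+\E\norm{\Delta^g}_\circ^2&\le C\{R_g(n_0)+1/n_0\},\\
\E\norm{u^\alpha}_\circ^2+\E\norm{\Delta^\alpha}_\circ^2&\le C\{R_e(n_0)+1/n_0\}.
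\end{aligned}
\label{eq:accuracy}
\end{equation}

\emph{Step 2: decomposition along the path.}
Let $(\nu_j)$ be the path of Lemma~\ref{lem:path} in the outcome tree, and let $\cE\in\cG$ be the event that $\nu_I$ is computed.
If $I=0$, then $\cE$ is certain.
If $I\ge1$ and $T\ge16$, Markov's inequality gives
\[
\Pp(\cE^c)\le\frac{CH_g(I)}{\log(T/4)}\le\frac{2CH_g(I)}{\log T}.
\]
If $I\ge1$ and $T<16$, the claimed bound is trivial because $H_g(I)\ge1$.
With $G_j:=g_{\nu_j}-g_{\nu_{j-1}}$, write
\[
\Delta^g=(g^\star-g_{\nu_I})+\sum_{j=1}^IG_j-u^g .
\]
We pair each term with $\Delta^\alpha$.

\emph{Step 3: the two ends.}
By~\eqref{eq:local} and~\eqref{eq:accuracy}, $\E|\ip{u^g}{\Delta^\alpha}_\circ|\le C\{R_g(n_0)+1/n_0\}$.
By Cauchy--Schwarz, Lemma~\ref{lem:path}, and~\eqref{eq:accuracy},
\begin{align*}
\E|\ip{g^\star-g_{\nu_I}}{\Delta^\alpha}_\circ|
&\le C\sqrt{R_g(k_I)\{R_e(n_0)+1/n_0\}}\\
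&\le C\Bigl\{\sqrt{R_g(k_I)R_e(n_0)}+R_g(k_I)+1/n_0\Bigr\}.
\end{align*}

\emph{Step 4: the links.}
On $\cE$, the two tests of type~(b) at $\nu_j$ are in use for every $1\le j\le I$, and their identity is $\cG$-measurable.
Clipping costs $|x-[x]_\tau|\le x^2/\tau$, and $|\Delta^\alpha_t|\le1/\eta$.
Lemma~\ref{lem:tests} therefore gives, on $\cE$,
\[
2^{j/2}\,\E\bigl[|\ip{G_j}{\Delta^\alpha}_\circ|\bigm|\cG\bigr]
\le C\,2^j\norm{G_j}^2+C\,\frac{1+\log(1/\pi_{\nu_j})}{n_0}.
\]
By Lemma~\ref{lem:path},
\[
\E\bigl[|\ip{G_j}{\Delta^\alpha}_\circ|\1_\cE\bigr]
\le C\,2^{j/2}\{R_g(k_j)+R_g(k_{j-1})\}+C\,2^{-j/2}H_g(j)/n_0 .
\]
Exchanging the order of summation and using $k_l/n_0=2^l$,
\[
\sum_{j=1}^I\frac{2^{-j/2}H_g(j)}{n_0}
\le C\sum_{l=0}^{I-1}2^{-l/2}\Bigl\{\frac1{n_0}+2^lR_g(k_l)\Bigr\}
\le\frac C{n_0}+C\sum_{l=0}^{I-1}2^{l/2}R_g(k_l).
\]
Together with~\eqref{eq:avg-bias} and Step~3, this proves~\eqref{eq:bias}.

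For $(f,f')=(e,g)$, decompose $\Delta^\alpha$ along the path in the propensity tree and pair each term with $\Delta^g$.
The tests of type~(c) replace those of type~(b).
The Lipschitz bound on $e\mapsto\alpha[e]$ converts the errors of $e_{\nu_j}$ into errors of $\alpha_{\nu_j}$, and the rest is identical.
\end{proof}

\section{Upper bounds and inference}
\label{app:upper}

Assumption~\ref{ass:curves} implies, for $1\le k\le l$,
\begin{equation}
r(l)\le(k/l)^\kappa r(k),
\qquad
kr(k)\le(k/l)^\kappa\,lr(l),
\qquad
ks(k)\le(k/l)^\kappa\,ls(l).
\label{eq:regular}
\end{equation}
In particular $nr(n)\to\infty$.
Below, ``$n$ large'' means that $nr(n)$ exceeds a constant that depends only on $(\eta,\kappa)$.

\subsection{Proof of the upper bound in Theorem~\ref{thm:minimax}}
An infinite $N$ or $T$ can be replaced by a finite value with the same $K$, so assume both are finite.
For large $n$ we have $n/4\le n_0\le n/3$.
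Fix a small $c\in(0,1/4]$.
Let $I$ be the largest $j\ge1$ with $k_j\le cK$, and let $I:=0$ if there is none.
In both cases $cK/2\le k_I\le K$.

\emph{Step 1: the resources suffice.}
Suppose $I\ge1$. Then $n/2\le k_1\le cK$, so $K\ge n/(2c)\ge2n$.
Hence $N\ge K-n\ge K/2\ge2k_I$, which gives $I\le J$.
By~\eqref{eq:regular}, $nr(n)\le(2c)^\kappa Kr(K)\le Kr(K)/2$ for small $c$, so $\log T\ge Kr(K)/2$ by~\eqref{eq:K}.
Let $f$ be a nuisance with $R_f\le r$.
For large $n$, each $k_jr(k_j)$ is at least one, so~\eqref{eq:regular} gives
\[
H_f(I)\le Ck_Ir(k_I)\le Cc^\kappa Kr(K).
\]
We can thus fix $c=c(\eta,\kappa)$ so that $\Pp(\cE^c)\le1/30$ in Theorem~\ref{thm:bias}.
If $I=0$, that probability is zero.

\emph{Step 2: the bias.}
We have $r(k_I)\le(2/c)r(K)$ and $s(n_0)\le4s(n)$.
The terms $j\le2$ of the sum in~\eqref{eq:bias} total at most $Cr(n)$.
For $3\le j\le I$, the interval $[k_{j-1},k_j]$ lies in $[n,K]$, and
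\begin{equation}
\int_{k_j/2}^{k_j}r(k)k^{-1/2}\,dk\ge\tfrac12\sqrt{k_j}\,r(k_j).
\label{eq:dyadic}
\end{equation}
So the right side of~\eqref{eq:bias} is at most $C\{\rho+r(n)\}$.
Moreover $r(n)\le C\rho$: use the integral in~\eqref{eq:rho} if $K\ge2n$, and the last term of~\eqref{eq:rho} otherwise.

\emph{Step 3: sampling error.}
The score $\bar\psi$ is independent of $\cS_2$ and bounded by $1+1/\eta$, so $\E(\hat\theta-P\bar\psi)^2\le C/n$.
Markov's inequality, applied to this term and to the bias on $\cE$, gives $|\hat\theta-\theta^\star|\le C\rho$ with probability at least $9/10$.
\qed

\subsection{Proof of Theorem~\ref{thm:inference}}
Let $\omega_n$ be the integral in~\eqref{eq:one-rate}, so that $\omega_n\to0$.
Let $I$ be the largest integer with $k_I\le n^2/2$.
Then $I\le J$ and $k_I>n^2/4$.
By~\eqref{eq:dyadic}, $\sum_{j\le I}\sqrt{k_j}\,r(k_j)\le2\omega_n$.
If $R_f\le r$, it follows that
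\[
H_f(I)\le I+2n\omega_n=o(n),
\qquad
\sum_{j\le I}2^{j/2}R_f(k_j)\le\frac{2\omega_n}{\sqrt{n_0}},
\qquad
R_f(k_I)\le\frac{4\omega_n}n .
\]
Since $\log T\ge n$ and $R_{f'}\le1$, Theorem~\ref{thm:bias} and~\eqref{eq:one-rate} give $P\bar\psi-\theta^\star=o_\Pp(n^{-1/2})$.

Condition on everything except $\cS_2$.
The score $\bar\psi$ is uniformly bounded, and it equals a function of $W$ plus $\bar\alpha(W)Y$, where $\bar\alpha:=n_0^{-1}\sum_t\alpha_t$.
The definition of $\mathcal B_w$ gives $|\bar\alpha|\ge1$.
So the variance of $\bar\psi$ is at least $\E\Var(Y\mid W)$.
The Berry--Esseen theorem and Chebyshev's inequality now give $\sqrt{n_1}(\hat\theta-P\bar\psi)/\hat\sigma\Rightarrow N(0,1)$, uniformly over the conditioning.
This proves the first claim.

For the second, let $\psi^\star:=\psi(\cdot\,;g^\star,\alpha^\star)$.
Boundedness and Jensen's inequality give $\norm{\bar\psi-\psi^\star}\le C(\norm{\Delta^g}_\circ+\norm{\Delta^\alpha}_\circ)$, which is $o_\Pp(1)$ by~\eqref{eq:accuracy}.
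By Chebyshev's inequality, the centered averages of $\bar\psi$ and $\psi^\star$ over $\cS_2$ differ by $o_\Pp(n^{-1/2})$.
Because $n_0=o(n)$, the averages of $\psi^\star$ over $\cS_2$ and over the full sample also differ by $o_\Pp(n^{-1/2})$.
\qed

\subsection{Proof of Corollary~\ref{cor:power}}
Solving~\eqref{eq:K} gives the order of $K$ in~\eqref{eq:intro-rate}.
The integral in~\eqref{eq:rho} is bounded if $a>1/4$, and equals $\log(K/n)$ if $a=1/4$.
If $a<1/4$, its contribution to $\rho$ is at most a constant times $K^{-a}(K^{1-2a}/n)^{1/2}\le K^{-a}n^{-b}$.

Now let $a+b<1/2$.
The bound $K^{-a}n^{-b}\lesssim n^{-1/2}$ means $K\gtrsim n^{(1-2b)/(2a)}$, and this exponent exceeds one.
The third constraint in~\eqref{eq:K} allows such a $K$ exactly when $a\ge1/4$.
When $a=1/4$, such a $K$ makes $\log(K/n)$ diverge.
The first two constraints give the stated conditions on $N$ and $T$.
\qed

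\section{Lower bounds}
\label{app:lower}

All constructions have binary outcomes and finitely many objects, which we embed in the object space.
Each has a \emph{null} instance with $e^\star\equiv g^\star\equiv1/2$, and hence $\theta^\star=0$.
We use the following testing argument.
Suppose a prior on instances in $\cM$ gives $|\theta^\star|\ge\Gamma$ with probability at least $9/10$.
Suppose also that, for every procedure, the laws of $\hat\theta$ under the null and under the prior are within total variation $1/2$.
Then $\Risk\ge\Gamma/2$.
Indeed, a procedure with error $t<\Gamma/2$ would give the event $\{|\hat\theta|\le t\}$ probability at least $0.9$ under the null and at most $0.2$ under the prior.

Let $K_1:=K(n,N,\infty)\ge K$.
For $\cM=\cM_g$ and for $\cM=\cM_e$, we prove three lower bounds of order
\[
\frac1{\sqrt n};
\qquad
\frac1{\sqrt n}\int_n^{K_1}\frac{r(k)}{\sqrt k}\,dk+\sqrt{r(K_1)s(n)};
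\qquad
\sqrt{r(K)s(n)}\ \ \text{if }K<K_1 .
\]
Together they give the lower bound in Theorem~\ref{thm:minimax}.

\subsection{The parametric term}
Let $Z$ be constant, $e^\star=g^\star(0,\cdot)=1/2$, and $g^\star(1,\cdot)=1/2+t$, where $t\in\{0,(4\sqrt n)^{-1}\}$.
The propensity pipeline returns $1/2$.
The outcome pipeline returns $1/2$ if it has $k<n$ rows.
Otherwise it returns $1/2+d\,k^{-1}\sum_iD_i(2Y_i-1)$, clipped to $[\eta,1-\eta]$.
Its mean squared error is at most $1/\max(k,n)$, which is at most $r(k)$ once $nr(n)\ge1$.
Both instances therefore lie in $\cM_g\cap\cM_e$.
They share their pipelines, and the chi-square divergence between their samples is $(1+2t^2)^n-1\le e^{1/8}-1$.
Hence $\Risk\ge(8\sqrt n)^{-1}$.

\subsection{Unlimited runs}
\label{app:unlimited}
We hide one confounder at each scale of the learning curve.

\emph{Step 1: amplitudes.}
Let $K_\ast$ solve $K_\ast r(K_\ast)=ns(n)$, so that $K_1=\min(n+N,K_\ast)$.
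Put $l_j:=2^jn$, and let $I$ be the largest $j\ge0$ with $l_j\le K_1$.
For a small $c=c(\kappa)$, define
\[
\epsilon_j:=c\sqrt{r(l_j)}\quad(0\le j\le I),
\qquad
\delta_j:=2^{j/2}\epsilon_j\quad(j<I),
\qquad
\delta_I:=c\sqrt{s(n)}.
\]
In this subsection, constants $C$ do not depend on $c$.
Since $l_Ir(l_I)\le ns(n)$, we have $\delta_j\ge2^{j/2}\epsilon_j$ for every $j$.
By~\eqref{eq:regular},
\begin{equation}
\sum_j\epsilon_j\le\sum_j\delta_j\le Cc\sqrt{s(n)}\le\tfrac1{16},
\qquad
n\delta_j^2\ge l_j\epsilon_j^2\ge c^2\,2^{\kappa j}\,nr(n).
\label{eq:amplitudes}
\end{equation}
Let $(u_j,v_j):=(\delta_j,\epsilon_j)$ for $\cM_g$, and $(u_j,v_j):=(\epsilon_j,\delta_j)$ for $\cM_e$.
Put $\Gamma:=2\sum_ju_jv_j$. Then
\begin{equation}
\frac\Gamma{c^2}\ge\sum_{j=0}^I2^{j/2}r(l_j)+\sqrt{r(l_I)s(n)}
\ge\frac1{\sqrt n}\int_n^{K_1}\frac{r(k)}{\sqrt k}\,dk+\sqrt{r(K_1)s(n)}.
\label{eq:separation}
\end{equation}

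\emph{Step 2: the laws.}
An object consists of a tag and of independent uniform signs $Z_{ji}$, for $0\le j\le I$ and $1\le i\le M_j$.
The sizes $M_j$ are chosen in Step~3.
Under the null the tag is blank.
The prior draws $\mu=(\mu_0,\dots,\mu_I)$ uniformly from $\prod_j\{1,\dots,M_j\}$.
Given $\mu$, put $U:=\sum_ju_jZ_{j\mu_j}$ and $V:=\sum_jv_jZ_{j\mu_j}$, and let
\[
e^\star=\tfrac12+U,
\qquad
g^\star(1,\cdot)=\tfrac12+V-\Gamma,
\qquad
g^\star(0,\cdot)=\tfrac12 .
\]
These functions take values in $[1/4,3/4]$, and $\theta^\star=-\Gamma$.
Independently of the signs, the tag equals $\mu$ with probability $p$ and is otherwise blank.
Here $p:=1/\{10(n+N)\}$ if $n+N<K_\ast$, and $p:=0$ otherwise.

\emph{Step 3: the samples are close.}
With probability at least $9/10$, the analyst sees no tag.
At a cost of $1/10$ in total variation, we may thus set all tags to blank.
The unlabeled objects then have the same law under every hypothesis.
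The likelihood ratio of one labeled observation against the null is
\[
\mathcal L_\mu=1+2(2D-1)U+2D(2Y-1)(1+2U)(V-\Gamma).
\]
Suppose $\mu$ and $\mu'$ agree exactly on the set of levels $A$.
Let $U_A$, $V_A$, and $\Gamma_A$ be the defining sums restricted to $A$.
Averaging $\mathcal L_\mu$ over the signs at the other levels gives
\[
\mathcal L_A=1+2(2D-1)U_A+2D(2Y-1)\{(1+2U_A)V_A-2\Gamma U_A-\Gamma_A\}.
\]
Outside $A$, the two ratios use different signs, so under the null $\E[\mathcal L_\mu\mathcal L_{\mu'}]=\E\mathcal L_A^2$.
Now $\E\mathcal L_A=1$, and each of $\E U_A^2$, $\E V_A^2$, and $\Gamma_A^2$ is at most $2\sum_{j\in A}\delta_j^2$.
Hence
\[
\E[\mathcal L_\mu\mathcal L_{\mu'}]\le1+C_1\sum_{j\in A}\delta_j^2
\]
for an absolute constant $C_1\ge1$.
Choose $M_j:=\lceil\exp(2C_1n\delta_j^2)\rceil$.
For independent $\mu$ and $\mu'$, the events $\{j\in A\}$ are independent with probabilities $1/M_j$.
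The chi-square divergence of the mixture from the null thus satisfies
\[
1+\chi^2\le\prod_j\Bigl\{1+\frac{\exp(C_1n\delta_j^2)}{M_j}\Bigr\}
\le\exp\Bigl\{\sum_j\exp(-C_1n\delta_j^2)\Bigr\}.
\]
By~\eqref{eq:amplitudes}, the right side tends to one as $nr(n)\to\infty$, uniformly in $I$.
For large $n$ the samples are therefore within total variation $1/2$.

\emph{Step 4: the pipelines.}
For the propensity pipeline, put $\lambda_j:=u_j$ and $X_{ji}:=(D-\frac12)Z_{ji}$.
For the outcome pipeline, put $\lambda_j:=v_j$ and $X_{ji}:=D(2Y-1+2\Gamma)Z_{ji}$.
In both cases $|X_{ji}|\le2$.
The mean of $X_{ji}$ is zero under the null and $\lambda_j\1\{i=\mu_j\}$ under $\mu$.
For the outcome this holds in both designs, because $\E[UVZ_{ji}]=0$.

If some training row carries a tag, the pipeline returns the nuisance function that the tag specifies.
Otherwise, given $k$ rows, it treats each level separately.
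If $k<t_j:=64\lambda_j^{-2}\log M_j$, it selects nothing at level $j$.
If $k\ge t_j$, it selects the smallest $i$, if any, for which the average of $X_{ji}$ exceeds $\lambda_j/2$.
The two pipelines return, respectively,
\[
\tfrac12+\sum_{(j,i)\text{ selected}}u_jZ_{ji}
\qquad\text{and}\qquad
\tfrac12+d\sum_{(j,i)\text{ selected}}v_j(Z_{ji}-2u_j).
\]
These pipelines are the same under every hypothesis, so running them reveals nothing.

\emph{Step 5: their learning curves.}
The correct choice at level $j$ is $\mu_j$ under $\mu$, and nothing under the null.
Let $b_j(k)$ be the probability that no tag is seen and the choice at level $j$ is incorrect.
An incorrect choice changes the output by at most $2\lambda_j$.
By Minkowski's inequality, the root-mean-square error is at most $2\sum_j\lambda_j\sqrt{b_j(k)}$.

For $k\ge t_j$, Hoeffding's inequality gives
\[
b_j(k)\le M_je^{-k\lambda_j^2/32}\le e^{-k\lambda_j^2/64}\le64/(k\lambda_j^2).
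\]
For large $n$ we have $1\le\log M_j\le3C_1n\delta_j^2$.
Consequently, for every $k$:
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item under every hypothesis, $b_j(k)\le t_j/k\le Cn\delta_j^2/(k\lambda_j^2)$;
\item under the null, $b_j(k)\le64/(k\lambda_j^2)$, because $b_j(k)=0$ for $k<t_j$;
\item under $\mu$, if $p>0$, then $b_j(k)\le(1-p)^k\le1/(pk)$.
\end{enumerate}

The slow pipeline has $\lambda_j=\delta_j$.
By~(i) and~\eqref{eq:amplitudes}, its mean squared error is at most $Cc^2s(n)\min(1,n/k)\le Cc^2s(k)$.

The fast pipeline has $\lambda_j=\epsilon_j$, and we claim that $b_j(k)\le Cl_j/k$.
For $j<I$ this is~(i).
For $j=I$ under the null, it follows from~(ii), since $l_I\epsilon_I^2\ge1$ for large $n$.
For $j=I$ under $\mu$ with $p>0$, it follows from~(iii), since $1/p=10K_1\le20l_I$.
If $p=0$, then $K_1=K_\ast$, and it follows from~(i), since
\[
n\delta_I^2/\epsilon_I^2=K_\ast r(K_\ast)/r(l_I)\le K_\ast\le2l_I .
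\]
By~\eqref{eq:regular}, the root-mean-square error of the fast pipeline is therefore at most
\[
Cc\sum_j\sqrt{r(l_j)\min(1,l_j/k)}
\le Cc\sqrt{r(k)}\sum_j\min(l_j/k,\,k/l_j)^{\kappa/2}
\le Cc\sqrt{r(k)}.
\]
For small $c$, all the instances lie in the model.
The testing argument and~\eqref{eq:separation} give the second lower bound.

\subsection{Limited runs}
\label{app:limited}
Suppose $K<K_1$. Then the second constraint in~\eqref{eq:K} binds, so
\begin{equation}
Kr(K)=nr(n)+\log T\le ns(n).
\label{eq:binding}
\end{equation}
We use pipelines that already contain the confounder, but reveal it only when the labels correlate with a further hidden feature.

\emph{Step 1: the laws.}
Fix a small absolute constant $c\le1/24$, and then an integer $\Lambda\ge32$ with $c^2\Lambda^\kappa\ge32$.
The fast pipeline has block length $q:=\Lambda\lceil K\rceil$ and amplitude $\lambda:=c\sqrt{r(q)}$.
The slow pipeline has $q:=\Lambda n$ and $\lambda:=c\sqrt{s(q)}$.
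By~\eqref{eq:regular} and~\eqref{eq:binding}, both satisfy
\begin{equation}
q\ge32n,
\qquad
q\lambda^2\ge32Kr(K).
\label{eq:block}
\end{equation}
Let $u$ and $v$ be the amplitudes of the propensity and outcome pipelines.
In either model, $uv\ge c^2(2\Lambda)^{-1}\sqrt{r(K)s(n)}$.

Let $Z$ be uniform on $\{1,\dots,S\}$, where $S$ is chosen last and as large as needed.
The prior draws three functions $\sigma,\sigma_e,\sigma_g$ on this set, with independent uniform signs as values, and sets
\[
e^\star=\tfrac12+u\sigma+2u\sigma_e,
\qquad
g^\star(1,\cdot)=\tfrac12+v\sigma-2uv,
\qquad
g^\star(0,\cdot)=\tfrac12+v\sigma_g .
\]
Then $\theta^\star=-2uv+vP(\sigma-\sigma_g)$, which is at most $-uv$ with prior probability at least $9/10$ for large $S$.
Averaged over the three signs at a given object, $(D,Y)$ is uniform on $\{0,1\}^2$.
The mixture and the null thus give the same law to the data on the event that the $n$ labeled objects are distinct.
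That event has probability at least $1-n^2/S$.

\emph{Step 2: the pipelines.}
Under the null, both pipelines always return $1/2$.
Under the prior, the propensity pipeline scores a row by $(2d-1)\sigma_e(z)$, and the outcome pipeline by $(1-d)(2y-1)\sigma_g(z)$.
A pipeline cuts its $k$ rows into $\lfloor k/q\rfloor$ blocks of length $q$ and ignores the remainder.
A block \emph{passes} if its objects are distinct elements of $\{1,\dots,S\}$ and its average score is at least $\lambda/2$.
The pipeline returns the true nuisance function if there is at least one block and more than half of the blocks pass.
Otherwise it returns $1/2$.

Fix any three sign functions, and draw rows as in Definition~\ref{def:curves}.
The mean propensity score is $2uP(\sigma\sigma_e+2)\ge2u$.
The mean outcome score is at least $2v(\frac12-3u)\ge3v/4$ in both designs.
By Hoeffding's inequality, a block fails with probability at most $e^{-q\lambda^2/32}+q^2/S$, which is below $1/4$ for large $n$ and $S$.
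The pipeline thus returns $1/2$ with probability at most $e^{-\lfloor k/q\rfloor/8}\le C\min(1,q/k)$, and its squared error is then at most $9\lambda^2$.
Its learning curve is therefore at most $Cc^2r(k)$ if it is the fast pipeline, and at most $Cc^2s(k)$ if it is the slow one, with $C$ absolute.
For small $c$, every instance lies in the model.

\emph{Step 3: the runs are uninformative.}
Draw the data from the mixture, and execute the procedure while answering each of its runs with the constant $1/2$.
Condition on the data and on the seed of the procedure, with the labeled objects distinct.
The at most $T$ training sets are now fixed.
The triples $(\sigma,\sigma_e,\sigma_g)(z)$ are conditionally independent across $z$, and uniform unless $z$ is a labeled object.
At a labeled object, each value of $(D,Y)$ has marginal probability $1/4$.
Bayes' rule then bounds the conditional means of $\sigma_e(z)$ and $\sigma_g(z)$ in absolute value by $8u$ and $2v$.

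In a block of distinct objects, the scores are therefore independent, lie in $[-1,1]$, and have total mean at most $8n\lambda\le q\lambda/4$.
By Hoeffding's inequality and~\eqref{eq:block}, the block passes with probability at most $e^{-q\lambda^2/32}\le e^{-Kr(K)}$.
By Markov's inequality, more than half of the blocks of a training set pass with probability at most $2e^{-Kr(K)}$, whatever the size of the set.
By~\eqref{eq:binding}, the probability that this occurs in some run is at most
\[
2Te^{-Kr(K)}=2e^{-nr(n)}.
\]
Outside this event, induction over the runs shows that the execution coincides with the one that uses the real pipelines.
The laws of $\hat\theta$ under the null and the prior are thus within total variation $2n^2/S+2e^{-nr(n)}$, which is below $1/2$ for large $n$ and $S$.
The testing argument gives $\Risk\ge uv/2$.
This completes the proof of Theorem~\ref{thm:minimax}.
\qed

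\subsection{Proof of the claims in Remark~\ref{rem:coin}}
\label{app:coin}
The upper bounds use the coin-flip design only through Lemma~\ref{lem:path}, for the outcome tree at depths $j\ge1$.
It is therefore not needed in Theorem~\ref{thm:bias} when $f=e$ or when $I=0$.
Dropping it enlarges the models, so the lower bounds remain valid.
This proves the claim for a fast propensity pipeline.
The case $I=0$ also gives the upper bound $C\{n^{-1/2}+\sqrt{r(n)s(n)}\}$ over $\cM_g$.

For the matching lower bound, use the construction of Appendix~\ref{app:unlimited} with a single level, no tags, $u_0=c\sqrt{s(n)}$, and $v_0=c\sqrt{r(n)}$.
Step~3 there is unchanged.
Let the outcome pipeline select its coordinate by the rule of the propensity pipeline, applied to the treatments in its own training set.
Under the observed assignment, both pipelines then have $b_0(k)\le C\min(1,n/k)$.
Their mean squared errors are at most $Cc^2r(k)$ for the outcome and $Cc^2s(k)$ for the propensity, while $\Gamma=2c^2\sqrt{r(n)s(n)}$.
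Together with the parametric term, this proves the claim.
\qed

\end{document}
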